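# Restricted-dimension subgradient descent: linear convergence with predetermined coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Many first-order methods for non-smooth convex minimization are *predetermined*. Each iterate is the projection of a linear combination of fixed vectors, earlier iterates and earlier subgradients, with scalar coefficients chosen before the function is seen. The standard error bound for such methods is of order $1/\sqrt T$ after $T$ steps, even when the dimension $d$ is fixed. Adaptive cutting-plane methods converge geometrically in fixed dimension.

We show that adaptivity is not needed for this. On the Euclidean ball in any dimension $d\ge2$, a predetermined method has final iterate error $O(e^{-cT/d^3})$ on every convex Lipschitz function. On any convex body that is not an orthogonal product, a predetermined method reaches final iterate error $\varepsilon$ in $\mathrm{poly}(d,\log(1/\varepsilon))$ steps. With no projection at all, the best iterate can still converge faster than every power of $T$.

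In contrast, ordinary subgradient descent has error $\Omega(1/\sqrt T)$ in the plane, even if its step sizes are chosen with full knowledge of the function.

## 1 Introduction: Non-smooth convex optimization

### 1.1 Problems and oracles

We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, and $\Pi_{\mathcal S}$ for projection onto a closed convex set $\mathcal S\subseteq\mathbb R^d$. For positive definite $A$, let $\|x\|_A^2=x^TAx$.

**Definition 1.1** (Admissible function). A function $f:\mathcal S\to\mathbb R$ is **admissible** if it is convex and 1-Lipschitz and has a minimizer $x^*$ with $|x^*|\le1$. The **error** of a point $x$ is $f(x)-f(x^*)$.

At a query point, the oracle returns a subgradient of norm at most 1, which it may choose adversarially. Other Lipschitz constants and radii follow by scaling.

### 1.2 Lower bounds and the dimension

First-order methods have worst-case error $\Omega(1/\sqrt T)$ when the dimension is large compared with $T$ ([2], [3]). The restriction on the dimension is essential, since the ellipsoid method ([2], [4]) reaches error $\varepsilon$ with $O(d^2\log(1/\varepsilon))$ queries. For small $\varepsilon$, every method needs $\Omega(d\log(1/\varepsilon))$ queries [2].

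The ellipsoid method computes a metric from the subgradients it receives, whereas subgradient descent and its momentum variants follow a fixed schedule. For smooth unconstrained problems this difference is provably decisive. Arjevani and Shamir [5] showed that a broad class of methods with fixed schedules needs $\Omega(1/\sqrt\varepsilon)$ iterations regardless of the dimension. We ask whether non-smooth problems have a similar barrier.

## 2 Subgradient descent with predetermined coefficients

### 2.1 Definition

**Definition 2.1.** A **predetermined method** of length $T$ is an iteration

$$x_t=\Pi_{\mathcal S}\Big(b_t+\sum_{s<t}a_{ts}x_s-\sum_{s<t}h_{ts}g_s\Big),\qquad g_t\in\partial f(x_t),\qquad 1\le t\le T,\tag{1}$$

in which the scalars $a_{ts},h_{ts}$ and the vectors $b_t$ depend only on $\mathcal S$ and $T$.

This includes subgradient descent with any fixed schedule, averaging, and heavy-ball or Nesterov momentum. It is the class of fixed-step methods [6], extended by projection and by fixed offsets $b_t$. The offsets play the role of additional starting points.

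### 2.2 Convergence results

With steps $1/\sqrt t$, the final iterate of subgradient descent has worst-case error $\Theta(\log T/\sqrt T)$ in unrestricted dimension ([7], [8]). Sales [1] removed the logarithm for $d=1$ and asked what can be gained in other fixed dimensions. Koren and Segal [9] raised a similar question, and Liu and Lu [10] gave a dimension-dependent lower bound. Beretta, Cesari, Colomboni and Paudice [11] showed that the best constant step size gives error $\Theta(\sqrt{\min(d,\log T)/T})$.

Other schedules attain $O(1/\sqrt T)$ in every dimension [12]. Zoll and Grimmer [13] characterized all fixed-step methods with the optimal dimension-free bound. In these works, restricting the dimension saves at most a logarithm.

### 2.3 Goals of this work

We show that for the class (1) the saving is exponential.

- Section 3 gives a geometric rate for the final iterate on the ball, with a step count within a factor $O(d^2)$ of the optimum over all algorithms. It also gives a polynomial step count on every convex body that is not an orthogonal product.
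- Section 4 treats $\mathcal S=\mathbb R^d$, where the iterates are fixed affine functions of the subgradients. It gives a superpolynomial rate for the best iterate.
- Section 5 shows that no choice of step sizes lets ordinary subgradient descent beat $1/\sqrt T$ in the plane.

Thus memory without adaptivity can exploit low dimension, while adaptive step sizes without memory cannot. Our constructions use exact arithmetic and very large coefficients. They establish what the class can do, and are not proposed for practical use.

Several ingredients are borrowed. Section 3 uses the ellipsoid method, a treatment of constraints adapted from Cutkosky and Orabona [14], and two ways of multiplying from neural network approximation ([15], [16]). Section 4 builds on smoothing by convolution, Richardson iteration and maximum-volume simplices.

## 3 Upper bound for final iterate error on bounded sets

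A convex body is a compact convex set with nonempty interior. It is an **orthogonal product** if it equals $\mathcal S_1+\mathcal S_2$ with $\mathcal S_1\subset W$ and $\mathcal S_2\subset W^\perp$, for some subspace $\{0\}\ne W\ne\mathbb R^d$. Ellipsoids and simplices are not orthogonal products, and neither is the $\ell_1$ ball for $d\ge3$.

**Theorem 3.1.** *Let $0<\varepsilon\le1/2$ and $L=\lceil\log_2(1/\varepsilon)\rceil$. In each case below there is a predetermined method of length $T$ such that $f(x_T)-f(x^*)\le\varepsilon$ for every admissible $f$. Here $C$ is an absolute constant.*

*(a) $\mathcal S$ is the unit ball, $d\ge2$, and $T\le Cd^3L$.*

*(b) $\mathcal S$ is a convex body in the unit ball that is not an orthogonal product, and $T\le C(dL)^C$.*

*(c) $\mathcal S$ is the unit ball, $x_1$ is any unit vector, $b_t=0$ for all $t>1$, and $T\le C(dL)^C$.*

*Proof.* We first write an ellipsoid method as a continuous program with no branching and no function values. We then carry out its arithmetic using the projection in (1).

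Let $P(v)=v/\max(1,|v|)$, for vectors or scalars $v$. Set

$$\delta=\varepsilon/3,\qquad \gamma=1/(10d),\qquad K=\lceil7d^2\ln(30/\delta^2)\rceil .$$

**Algorithm 1: ContinuousEllipsoid**

---

$z_0\leftarrow0$, $J_0\leftarrow I$

**for** $k=0,\dots,K-1$ **do**

1. $y_k\leftarrow\Pi_{\mathcal S}(z_k)$; receive a vector $\hat g_k$ with $|\hat g_k|\le1$
2. $q_k\leftarrow\hat g_k+P\big(2(z_k-y_k)/(\gamma\delta)\big)$
3. $p_k\leftarrow J_k^Tq_k$, and $w_k\leftarrow P(p_k/\delta)$
4. $z_{k+1}\leftarrow z_k-\gamma J_kw_k$, and $J_{k+1}\leftarrow(1+2\gamma^2)J_k(I-\gamma w_kw_k^T)$
5. $\theta_k\leftarrow\frac12\big(1-P(|p_k|^2/\delta^2-2)\big)$

**return** $y=\sum_k\theta_k\prod_{i<k}(1-\theta_i)\,y_k$

---

**Claim 3.1.1.** If $f(x^*)\ge f(y_k)+\langle\hat g_k,x^*-y_k\rangle-\gamma\delta/2$ for all $k$, then $y\in\mathcal S$ and $y$ has error at most $2\delta$.

*Proof.* Let $r=|z_k-y_k|$. The vector $q_k-\hat g_k$ is a nonnegative multiple of $z_k-y_k$, so its inner product with $y_k-x^*$ is nonnegative. Therefore

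$$\begin{aligned}\langle q_k,z_k-x^*\rangle&\ge f(y_k)-f(x^*)-\frac{\gamma\delta}2-r+r\min\Big(1,\frac{2r}{\gamma\delta}\Big)\\&\ge f(y_k)-f(x^*)-\gamma\delta.\end{aligned}\tag{2}$$

Let $k^*$ be the first index with $|p_k|\le\delta$, or $K$ if there is none. Write $x^*=z_k+J_ku_k$. We show by induction that $|u_k|\le1$ for $k\le k^*$. This holds at $k=0$.

For $k<k^*$ we have $w_k=p_k/|p_k|$. By (2), the number $s=-\langle w_k,u_k\rangle=\langle q_k,z_k-x^*\rangle/|p_k|$ lies in $[-\gamma,1]$. Also

$$(1+2\gamma^2)u_{k+1}=(I-\gamma w_kw_k^T)^{-1}(u_k+\gamma w_k).$$

The right side has squared norm at most $1-s^2+(s-\gamma)^2/(1-\gamma)^2$. By Claim A.1 this is at most $1+4\gamma^2$, so $|u_{k+1}|\le1$.

Next we show that $k^*<K$. Let $Z_k$ be the squared Frobenius norm of $J_k^{-1}$. For $k<k^*$ we have $|J_k^{-T}w_k|=|q_k|/|p_k|\le2/\delta$. Since $(1-\gamma)^{-2}-1\le3\gamma$,

$$Z_{k+1}\le\frac{Z_k+12\gamma/\delta^2}{1+4\gamma^2}.$$

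As $Z_0=d$, it follows that $Z_k\le3/(\gamma\delta^2)=30d/\delta^2$ for $k\le k^*$. For the same $k$,

$$\det J_k=\big((1+2\gamma^2)^d(1-\gamma)\big)^k\le e^{-0.8\gamma k},$$

so the AM–GM inequality gives $Z_k\ge d\,e^{0.16k/d^2}$. Hence $k^*\le6.25\,d^2\ln(30/\delta^2)<K$.

Since $\theta_{k^*}=1$, the output $y$ is a convex combination of points $y_k$ with $k\le k^*$ and $\theta_k>0$. These indices satisfy $|p_k|\le\sqrt3\,\delta$. By (2), each such point has error at most $|p_k||u_k|+\gamma\delta\le2\delta$. □

Call a vector **available** if it is a fixed vector plus a fixed linear combination of past iterates and subgradients. One step of (1) projects an available vector and obtains a subgradient at the result.

Say that a continuous map **costs $n$ steps** if, for every bounded set of inputs and every tolerance, there are $n$ predetermined steps that turn available inputs into an available vector within that tolerance of their image. The coefficients may depend on the tolerance, but $n$ may not. Linear combinations cost nothing, and $\Pi_{\mathcal S}$ costs one step. By uniform continuity, costs add under composition.

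Store $J_k$ by its columns, and store a scalar $\alpha$ as $\alpha e_1$. Each iteration of Algorithm 1 then consists of $O(d)$ linear combinations and $O(d)$ applications of

$$\Pi_{\mathcal S},\qquad P,\qquad (u,v,w)\mapsto\langle u,v\rangle w.\tag{3}$$

For example, $p_k=\sum_i\langle J_ke_i,q_k\rangle e_i$ and $J_kw_k=\sum_i\langle w_k,e_i\rangle J_ke_i$.

It suffices to emulate this program so that the computed $y_k$ and $y$ are within $\gamma\delta/4$ of their exact values, uniformly over all inputs $\hat g_0,\dots,\hat g_{K-1}$ in the unit ball. Indeed, let $\hat g_k$ be the oracle's answer at the computed $y_k$, and compare with the exact program run on these same inputs. The Lipschitz bound gives the hypothesis of Claim 3.1.1. Projecting the computed output in a last step then gives error at most $3\delta=\varepsilon$. No continuity of the oracle is needed.

**Case (a).** Here $P=\Pi_{\mathcal S}$, so only the product in (3) remains.

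**Claim 3.1.2.** On the unit ball with $d\ge2$, the map $(u,v,w)\mapsto\langle u,v\rangle w$ costs $O(1)$ steps.

*Proof.* Let $e=e_1$. Near $e$, the map $\sigma(v)=\Pi_{\mathcal S}(2v)$ equals $v/|v|$. Uniformly on bounded sets,

$$\begin{aligned}Q(u,v)&:=-\lim_{t\to0}\frac{\sigma(e+tu+tv)-\sigma(e+tu)-\sigma(e+tv)+e}{t^2}\\&=\langle e,u\rangle v+\langle e,v\rangle u+\big(\langle u,v\rangle-3\langle e,u\rangle\langle e,v\rangle\big)e.\end{aligned}$$

So $Q$ costs three steps. Write $u=\alpha e+u'$ and $v=\beta e+v'$ with $u',v'\perp e$. Then

$$Q(e,v)=v',\qquad Q(\alpha e,v')=\alpha v',\qquad Q(u',v')=\langle u',v'\rangle e.\tag{4}$$

The first identity splits a vector into its two parts. The other two give

$$\alpha\beta e=Q\big(Q(\alpha e,e_2),Q(\beta e,e_2)\big).$$

We can therefore form inner products $\langle u,v\rangle e=\alpha\beta e+Q(u',v')$ and scalar multiples $\alpha v=\alpha\beta e+Q(\alpha e,v')$. □

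The whole program thus costs $O(dK)=O(d^3L)$ steps.

**Case (b).** The boundary may now have no curvature, so we use its first-order structure.

**Claim 3.1.3.** There is a unit vector $n_1$ such that the following maps each cost $O(d^2)$ steps, where $\alpha_+=\max(\alpha,0)$:

$$\alpha n_1\mapsto\alpha_+n_1,\qquad v\mapsto\langle v,e_j\rangle n_1,\qquad\alpha n_1\mapsto\alpha e_j.$$

*Proof.* Let $\mathcal N$ be the set of outer unit normals at those boundary points of $\mathcal S$ that have a unique supporting hyperplane. Let $x$ be such a point, with normal $n$. As $t\downarrow0$, the sets $(\mathcal S-x)/t$ increase, and their union is dense in the half-space $\{v:\langle n,v\rangle\le0\}$. Hence

$$\frac{\Pi_{\mathcal S}(x+tv)-x}{t}=\Pi_{(\mathcal S-x)/t}(v)\longrightarrow v-\langle n,v\rangle_+n.$$

The convergence is uniform on bounded sets, because projections are nonexpansive. So $v\mapsto\langle n,v\rangle_+n$ costs one step, and $v\mapsto\langle n,v\rangle n$ costs two.

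A convex body is the intersection of its supporting half-spaces at such points ([17], Theorem 18.8). If $\mathcal N\subset W\cup W^\perp$ for a nonzero proper subspace $W$, then $\mathcal S$ would be an orthogonal product. We can therefore choose successively a basis $n_1,\dots,n_d\in\mathcal N$ in which each vector after the first is non-orthogonal to an earlier one.

When $\langle n_i,n_j\rangle\ne0$, two steps and a fixed rescaling convert $\alpha n_i$ to $\alpha n_j$. So $O(d)$ steps do this for any pair $i,j$. We obtain $\langle v,n_i\rangle n_1$ from $v$, and $\alpha n_i$ from $\alpha n_1$, for every $i$. Fixed changes of basis finish the proof. □

The program has $m=O(d^3L)$ operations. For all inputs, $\|J_k\|\le(1+2\gamma^2)^K\le2^{O(L)}$. Hence all values and coefficients are bounded by some $\Omega=(d/\varepsilon)^{O(1)}$. Each operation is $\Omega^{O(1)}$-Lipschitz on vectors of norm at most $\Omega+1$.

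It is therefore enough to perform each operation with error $\Omega^{-O(m)}$, that is, to polynomially many bits. By Claim A.2, the last two maps in (3) can be computed to this accuracy in coordinates, using affine combinations and polynomially many positive parts. Claim 3.1.3 supplies these, along with the conversions to and from coordinates.

**Case (c).** Store scalars as multiples of $e=x_1$. Apply $J_k$ and $J_k^T$ as products of the factors $(1+2\gamma^2)(I-\gamma w_iw_i^T)$. The program now has $O(K^2)$ operations and uses no fixed vector other than $e$.

The identities (4) also use only $e$, and they reduce the product in (3) to multiplication of scalars. For $|\alpha|\le R$,

$$\alpha_+e=R\big(e+\Pi_{\mathcal S}((\alpha/R-1)e)\big).$$

So Claim A.2 provides multiplication of scalars, and the accuracy analysis of Case (b) applies. □

## 4 Upper bound for best iterate error without projection

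When $\mathcal S=\mathbb R^d$, the method (1) performs no nonlinear operation of its own. It can still beat every polynomial rate.

**Theorem 4.1.** *Let $\mathcal S=\mathbb R^d$, $0<\varepsilon\le1/4$ and $L=\lceil\log_2(1/\varepsilon)\rceil$. There is a predetermined method of length $T\le\exp(C_d\sqrt{L\log L})$ such that*

$$\min_{t\le T}f(x_t)-f(x^*)\le\varepsilon$$

*for every admissible $f$. Here $C_d$ depends only on $d$. Equivalently, in fixed dimension the best iterate has error $T^{-\Omega(\log T/\log\log T)}$.*

*Proof.* In this proof $C$ and $c$ are positive constants that depend only on $d$ and may change from line to line. It suffices to reach error $2\varepsilon$ when $\varepsilon=2^{-L}$ and $L$ is large. Put $N=2^{\lceil\sqrt{L\log_2L}\rceil}$, so that $L\le N\le2^L$.

To **guess** one of $n$ alternatives means to run $n$ continuations in turn, each starting from the vectors available when the guess is made. The result is still a predetermined method, and only one branch has to succeed. We will guess just $O(\sqrt{L\log L})$ bits in total. The rest of the accuracy comes from using the oracle to multiply by a Hessian, and inverting that Hessian with a fixed schedule.

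Let $\varphi(x)=f(x)+\varepsilon|x|^2$, shifted to have minimum 0, and let $D(\theta)=\{\varphi\le\theta\}$. One step at an available point makes a subgradient of $\varphi$ available. Every point of $D(\varepsilon)$ has error at most $2\varepsilon$.

Call a simplex $\Delta$ **fat at level $\theta$** if $\Delta\subset D(\theta)$ and $\operatorname{vol}\Delta\ge c_*\operatorname{vol}D(\theta)$. The constant $c_*=c_*(d)$ is fixed at the end. For $\theta_0=3/\varepsilon$, the set $D(\theta_0)$ lies between the balls of radii $1/\varepsilon$ and $3/\varepsilon$ about 0. So the simplex with vertices $0,e_1/\varepsilon,\dots,e_d/\varepsilon$ is fat at level $\theta_0$.

We describe a **round**. It starts with the available vertices of a fat simplex at a level $\theta\in[\varepsilon,\theta_0]$, and produces those of a fat simplex at level $\theta/N$. It has at most $L^C$ branches, each with at most $N^C$ steps.

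Let $o$ be the centroid of the given simplex. Let the columns of $B$ be its edges from one vertex, multiplied by a constant so that $u\mapsto o+Bu$ maps the unit ball into the simplex. Define

$$\psi(u)=\varphi(o+Bu)/\theta.$$

Then $\min\psi=0$, and $\psi\le1$ on the unit ball. Points of $D(\theta)$ have barycentric coordinates bounded by $1/c_*$, so $\{\psi\le1\}$ lies in a ball of radius $C$. By convexity,

$$|u|\le C(1+\psi(u)).\tag{5}$$

Since $D(\theta)$ contains a ball of radius $\theta/3$ and lies in $D(\theta_0)$, the singular values of $B$ lie in $[c\varepsilon,C/\varepsilon]$.

Say that $u$ is **held** if $Bu$ is available. Fixed vectors are held, as are fixed linear combinations of held vectors. If $u$ is held, one step makes $B^{-T}g$ available for some $g\in\partial\psi(u)$.

The function $\psi$ may rise very steeply just outside a sublevel set, so we first soften it. By (5) and the bound on $B$, there is an integer $m$ with $4\le m\le CL$ such that all subgradients of $\psi$ at $\lambda u$, for $1\le\lambda\le2$, have norm at most $2^m(1+\psi(u))$. For $0<s\le1/m$ define

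$$F_s(u)=\sum_{j=0}^m2^{-j}\psi\big((1+js)u\big).$$

A query to $F_s$ takes $m+1$ queries to $\psi$.

**Claim 4.1.1.** We have $\psi\le F_s$ and $F_s\big(u/(1+ms)\big)\le2\psi(u)+2ms$. Every $g\in\partial F_s(u)$ satisfies $|g|\le(C/s)(1+F_s(u))$. In particular, $\log(1+F_s)$ is $(C/s)$-Lipschitz.

*Proof.* The first two statements follow from convexity, $\psi\ge0$ and $\psi(0)\le1$.

Let $u_j=(1+js)u$. For $j<m$ we have $u_j=(1-t)u_{j+1}$ with $s/2\le t\le1$. So for every unit vector $e$, convexity gives $\psi(u_j+te)\le\psi(u_{j+1})+1$. Subgradients of $\psi$ at $u_j$ therefore have norm at most $2(\psi(u_{j+1})+1)/s$. Multiply by $2^{-j}(1+js)$ and sum over $j<m$. The choice of $m$ handles the term $j=m$. □

**Claim 4.1.2.** After a guess with $L^C$ alternatives, there is a symmetric matrix $A$ with $cI\preceq A\preceq L^CI$ and the following property. Put $M=B^{-T}AB^{-1}$ and let $0<\zeta<1$. From any available $x$ with $\|x\|_M\le1$, at most $(L/\zeta)^C$ steps produce an available vector within $\zeta$ of $Mx$ in the norm $\|\cdot\|_{M^{-1}}$.

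*Proof.* Let $F=F_{1/m}$. Take a fixed smooth even probability density supported in the unit ball, and rescale it to a density $\omega$ supported in the ball of radius $1/m$. Set $\bar F=F*\omega$ and $E=\{\bar F\le4\}$.

By Jensen's inequality $\bar F\ge F$, so $E$ has diameter at most $C$ by (5). Also $\bar F\le2$ on the ball of radius $1/4$. By Claim 4.1.1, within distance $5/m$ of $E$ the function $F$ is bounded by $C$ and its subgradients by $CL$. Hence the derivatives of $\bar F$ up to order three are bounded by $L^C$ within distance $2/m$ of $E$.

Fix a unit vector $e$. A line in direction $e$ through the ball of radius $1/4$ meets $E$ in a segment of length at most $C$. The function $\bar F$ equals 4 at its ends and is at most 2 somewhere inside. So the directional derivative increases by at least $c$ along the segment. Integrating over these lines shows that the average of $\nabla^2\bar F$ over $E$ is at least $cI$.

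By Carathéodory's theorem, this average is a convex combination of the Hessians at $d^2+1$ points $z_i\in E$. The Hessians are positive semidefinite, so their sum is also at least $cI$. Round the $z_i$ to a grid of sufficiently small mesh $L^{-C}$, and guess the rounded points. Then $A=\sum_i\nabla^2\bar F(z_i)$ satisfies the stated bounds.

For held $z$ within $2/m$ of $E$, and $h\le1/m$, consider

$$G(z)=h^d\sum_{y\in h\mathbb Z^d}\omega(y)\,g(z+y),$$

where each $g(z+y)$ is any subgradient of $F$ at $z+y$. The $j$th coordinate of a subgradient lies between the backward and forward difference quotients of $F$ with increment $he_j$. Substitute either quotient into the sum, and sum by parts. Both results equal

$$-\int\partial_j\omega(y)\,F(z+y)\,dy+O(L^Ch)=\partial_j\bar F(z)+O(L^Ch).$$

Thus $G(z)=\nabla\bar F(z)+O(L^Ch)$.

Write $x=Bv$. Then $v$ is held and $|v|\le C$. For $h\le L^{-C}$, Taylor's theorem gives

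$$h^{-1/2}\sum_i\big(G(z_i+\sqrt h\,v)-G(z_i)\big)=Av+O(L^C\sqrt h).$$

The image of the left side under $B^{-T}$ is available after $L^Ch^{-d}$ steps. We have $B^{-T}Av=Mx$, and $\|B^{-T}w\|_{M^{-1}}=\|w\|_{A^{-1}}\le C|w|$ for all $w$. Taking $h=\zeta^2L^{-C}$ proves the claim. □

The condition number of $M$ may be as large as $2^{CL}$. Nevertheless, these low-accuracy products are enough to invert it.

**Claim 4.1.3.** After one further guess with $L^C$ alternatives, the following holds for all $0<\zeta\le c$. From any available $g$ with $\|g\|_{M^{-1}}\le1$, at most $(L/\zeta)^C$ steps produce an available $x$ with $\|x-M^{-1}g\|_M\le C\zeta$.

*Proof.* The eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $M$ lie in $[2^{-CL},2^{CL}]$. Guess the powers of two $\mu_j\in[\lambda_j,2\lambda_j)$.

Start with $x=0$ and $r=g$. We maintain numbers $\beta_j$, initially 1, that bound the absolute values of the coordinates of $M^{-1/2}r$ in an orthonormal eigenbasis. While $\max_j\mu_j\beta_j>\zeta\mu_d$, let $k$ be the first index attaining the maximum, put $\beta=\beta_k$, and update

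$$x\leftarrow x+r/\mu_k,\qquad r\leftarrow r-M(r/\mu_k).$$

By the choice of $k$, we have $\|r/\mu_k\|_M\le\sqrt d\,\beta$. After rescaling by this known number, Claim 4.1.2 computes the product with error at most $\zeta\sqrt d\,\beta$.

Apart from that error, coordinate $j$ is multiplied by $1-\lambda_j/\mu_k$. This factor lies in $[0,1/2]$ for $j=k$ and in $[0,1]$ for $j>k$. For $j<k$ its absolute value is at most $\mu_j/\mu_k$. So we may take as new bounds

$$\beta_j\leftarrow\zeta\sqrt d\,\beta+\begin{cases}\beta&j<k,\\ \beta/2&j=k,\\ \beta_j&j>k.\end{cases}$$

The schedule depends only on $\zeta$ and the $\mu_j$, so it is predetermined.

Let $\Phi_l=\sum_{j\le l}8^j\beta_j$. If $\zeta\le c$, an update with index $k$ decreases every $\Phi_l$ with $l\ge k$ by at least

$$\Big(\frac12-\frac17-\frac1{10}\Big)8^k\beta\ge\frac14\,8^k\beta .$$

Taking $l=d$ shows that the values of $\beta$ sum to at most $C$. The errors in all the products therefore total at most $C\zeta$. At termination every $\beta_j$ is at most $\zeta$. Hence $\|Mx-g\|_{M^{-1}}\le C\zeta$, as required.

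It remains to count the updates. Before an update with index $k$ we have $\beta_j\le\beta$ for all $j\le k$, so

$$\zeta\mu_d/\mu_1<\Phi_k\le\tfrac87\,8^k\beta.$$

The update thus multiplies $\Phi_k$ by at most $25/32$. Updates with smaller indices do not increase $\Phi_k$, and always $\Phi_k\le\Phi_d\le C$. So any run of consecutive updates with indices at most $k$ contains at most $C(L+\log(1/\zeta))$ updates with index $k$. By induction on $k$, there are at most $(CL+C\log(1/\zeta))^d$ updates in all. □

Since $M^{-1}B^{-T}g=BA^{-1}g$, we can now hold an approximation to $A^{-1}g$ for any queried subgradient $g$ whose norm has a known bound. In other words, we can run subgradient descent in the inner product defined by $A$. For the rest of the round, $\|\cdot\|$, orthogonality, volumes and subgradients refer to this inner product.

Set $\nu=2^{-d-3}/N$ and $F=F_{\nu/m}$.

**Claim 4.1.4.** Let $q$ be held, and fix numbers $\tau\in[\nu,1]$ and $\rho\in[N^{-C},N^C]$. Suppose some point $z$ satisfies $F(z)\le\tau$ and $\|q-z\|\le\rho$. Then $N^C$ steps, with no further guess, produce a held $u$ with $F(u)\le2\tau$ and $\|u-z\|\le3\rho$.

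*Proof.* Let $p$ minimize $H(u)=F(u)+\tau\|u-q\|^2/(2\rho^2)$. Comparison with $z$ gives $F(p)\le3\tau/2$ and $\|p-z\|\le(1+\sqrt3)\rho$. By Claim 4.1.1, it suffices to approximate $p$ to within $N^{-C}$.

Starting from $u_0=v_0=0$, consider

$$\begin{aligned}u_{i+1}&=u_i-\eta(\xi_i+\epsilon_i),&&\xi_i\in\partial H(u_i),\quad\|\epsilon_i\|\le\eta,\\ v_{i+1}&=v_i-\eta\xi_i',&&\xi_i'\in\partial H(v_{i+1}).\end{aligned}$$

We compute the first sequence. The second is the proximal point sequence, used only in the analysis. It satisfies $H(v_i)\le H(0)\le N^C$, and by strong convexity $\|v_i-p\|\le(1+\eta\tau/\rho^2)^{-i}\|p\|$. So $\lceil N^C/\eta\rceil$ iterations bring it close enough to $p$.

By Claim 4.1.1, all subgradients of $H$ within distance $\nu/m$ of any $v_i$ have norm at most some $\Lambda=N^C$. As long as $\|u_i-v_i\|\le\nu/m$, Claim 4.1.3 therefore implements the next iteration in $(N/\eta)^C$ steps. Monotonicity of $\partial H$, applied at $u_i$ and $v_{i+1}$, gives

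$$\langle\xi_i-\xi_i',u_i-v_i\rangle\ge\langle\xi_i-\xi_i',v_{i+1}-v_i\rangle\ge-2\eta\Lambda^2.$$

Consequently $\|u_{i+1}-v_{i+1}\|^2\le\|u_i-v_i\|^2+C\eta^2\Lambda^2$. Over the whole run these increments total at most $N^C\eta$, where $C$ does not depend on $\eta$. Taking $\eta$ to be a sufficiently small fixed power of $1/N$ keeps $u_i$ within $\nu/m$ of $v_i$ and gives the required accuracy. □

**Claim 4.1.5.** With $L^C$ branches of $N^C$ steps, we can hold the vertices of a simplex in $\{\psi\le1/N\}$ that occupies at least a fraction $c'$ of its volume. The constant $c'>0$ depends on $d$ but not on $c_*$.

*Proof.* Let $\tau_k=2^{k+3}\nu$ and $E_k=\{F\le\tau_k\}$ for $0\le k\le d$. By Claim 4.1.1, $\min F\le2\nu$ and

$$(1+\nu)^{-1}\{\psi\le\nu\}\subset E_0\subset\dots\subset E_d\subset\{\psi\le1/N\}.\tag{6}$$

By convexity, $E_{k+1}$ lies in the dilation of $E_k$ by a factor 3 about a minimizer of $F$.

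Write $V_k(E)$ for the largest $k$-volume of a $k$-simplex in $E$, with $V_0=1$. We construct simplices $\Delta_k\subset E_k$ with held vertices $v_0,\dots,v_k$ such that $\operatorname{vol}_k\Delta_k\ge c_kV_k(E_k)$. Claim 4.1.4, with $q=0$, $\tau=4\nu$ and $\rho=N^C$, gives $\Delta_0$ with $c_0=1$.

Given $\Delta_k$ with $k<d$, let $a\in E_k$ be farthest from its affine hull. Let $h$ be this distance, and let $a'$ be the orthogonal projection of $a$ onto the hull. The set $\{\psi\le\nu\}$ contains a Euclidean ball of radius $\nu$, so (5) and (6) give $N^{-C}\le h\le N^C$.

The barycentric coordinates $\alpha_i$ of $a'$ satisfy $|\alpha_i|\le1/c_k$. This is because replacing $v_i$ by $a$ gives a simplex in $E_k$ of volume at least $|\alpha_i|\operatorname{vol}_k\Delta_k$. Let $\bar v$ be the centroid of $\Delta_k$, and put $t=c_k/(k+1)$. Then

$$z:=\bar v+t(a-a')=ta+\sum_i\Big(\frac1{k+1}-t\alpha_i\Big)v_i$$

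is a convex combination of points of $E_k$. Its distance from $\bar v$ and its distance from the affine hull both equal $th$.

Guess a power of two $\rho\in[th/20,th/10]$. Then guess a point $y$ of the grid $\rho L^{-C}\mathbb Z^d$ with $\|\bar v+y-z\|\le\rho$. Since $\log_2N\le L$ and $|y|\le C\rho$, there are $L^C$ alternatives. Claim 4.1.4, applied to $q=\bar v+y$ and $\tau=\tau_k$, gives a held point $v_{k+1}\in E_{k+1}$ at distance at least $th/2$ from the affine hull. Hence

$$\operatorname{vol}_{k+1}\Delta_{k+1}\ge\frac{tc_k}{2(k+1)}\,hV_k(E_k).$$

Conversely, take any $(k+1)$-simplex in $E_k$. Its affine hull contains a direction orthogonal to $\Delta_k$, and its width in that direction is at most $2h$. Its sections perpendicular to that direction have $k$-volume at most $CV_k(E_k)$, since a convex set lies in a bounded dilation of its largest simplex. Therefore

$$V_{k+1}(E_{k+1})\le3^{k+1}V_{k+1}(E_k)\le ChV_k(E_k).$$

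This completes the induction, with $c_{k+1}$ depending only on $c_k$ and $d$.

Finally, $\operatorname{vol}\Delta_d\ge c\operatorname{vol}E_d$. By convexity, $\operatorname{vol}\{\psi\le\nu\}\ge(\nu N)^d\operatorname{vol}\{\psi\le1/N\}$, and $\nu N=2^{-d-3}$. Together with (6), this proves the claim. None of these volume comparisons involves $c_*$. □

Choose $c_*\le c'$ small enough that the initial simplex is fat. Then Claim 4.1.5 completes the round.

After $R=\lceil\log(\theta_0/\varepsilon)/\log N\rceil\le C\sqrt{L/\log L}$ rounds, some branch has a simplex in $D(\varepsilon)$. End each branch by querying a vertex of its simplex. The total length is at most

$$L^{CR}\cdot RN^C\le\exp\big(C\sqrt{L\log L}\big).\qquad\square$$

## 5 Lower bound for arbitrary step sizes where $d=2$

The methods above reuse old iterates and subgradients. An elementary zigzag example shows that adaptive step sizes cannot replace this.

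**Theorem 5.1.** *Let $\mathcal S$ be the unit disk or $\mathbb R^2$. For each $T$ there are an admissible $f$ and an oracle such that every sequence with $x_1=0$, $x_{t+1}=\Pi_{\mathcal S}(x_t-\eta_tg_t)$ and $\eta_t\ge0$ satisfies*

$$\min_{t\le T}f(x_t)-f(x^*)\ge\frac1{21\sqrt T}.$$

*Proof.* Let $\alpha=1/\sqrt{12T}$ and

$$f(u,v)=\tfrac13\max\big\{|v|+\alpha(u+1),\ 2|v|-2\alpha(u+1)\big\}.$$

This function is admissible, with minimum 0 at $(-1,0)$. The oracle returns $\frac13(\alpha,\operatorname{sign}v)$ when the first term attains the maximum, and $\frac23(-\alpha,\operatorname{sign}v)$ otherwise, with $\operatorname{sign}0=1$.

Let $\Phi=u+1+\alpha|v|$, which starts at 1. Consider a step that moves $v$ a distance $\ell$ before projection.

**Case 1:** The first term attains the maximum. Then $|v|\le3\alpha(u+1)\le3\alpha\Phi$. The step decreases $u$ by $\alpha\ell$, and the new value of $|v|$ is at least $\ell-|v|$. So $\Phi$ decreases by at most $2\alpha|v|\le6\alpha^2\Phi$.

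**Case 2:** Otherwise, the step increases $u$ by $\alpha\ell$ and decreases $|v|$ by at most $\ell$. So $\Phi$ does not decrease.

Projection onto the disk replaces $\Phi$ by a convex combination of $\Phi$ and 1. Hence $\Phi\ge(1-6\alpha^2)^T\ge1/2$ at the first $T$ iterates. At each of them, $f\ge\alpha\Phi/3\ge1/(21\sqrt T)$. □

## 6 Future directions

Theorem 3.1 does not cover orthogonal products such as boxes, whose projection passes no information between the factors. Theorem 4.1 controls only the best iterate, and it uses the offsets $b_t$. We do not know whether the final iterate can converge geometrically on boxes or on $\mathbb R^d$.

On the ball, the optimal number of predetermined steps lies between the orders $d\log(1/\varepsilon)$ and $d^3\log(1/\varepsilon)$ for small $\varepsilon$. It would also be useful to know which rates remain possible when the coefficients must be of moderate size.

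## A Scalar estimates

**Claim A.1.** If $0<\gamma\le1/10$ and $-\gamma\le s\le1$, then $(s-\gamma)^2/(1-\gamma)^2-s^2\le4\gamma^2$.

*Proof.* The left side is convex in $s$. It equals 0 at $s=1$, and is at most $(4/0.81-1)\gamma^2<4\gamma^2$ at $s=-\gamma$. □

**Claim A.2.** Let $|\alpha|,|\beta|\le2^b$. Both $\alpha\beta$ and $\max(1,\alpha)^{-1/2}$ can be computed to within $2^{-b}$ using fixed affine combinations and $b^{O(1)}$ evaluations of $t\mapsto t_+$.

*Proof.* Let $\lambda(t)=2t-4(t-\frac12)_+$ be the tent map on $[0,1]$, with $j$-fold iterate $\lambda^{\circ j}$. We have $t-t^2=\frac14\lambda(t)+\frac14\big(\lambda(t)-\lambda(t)^2\big)$. Iterating this identity gives Yarotsky's approximation [16]:

$$\Big|t-t^2-\sum_{j=1}^n4^{-j}\lambda^{\circ j}(t)\Big|\le4^{-n}.$$

Since $|t|=t_++(-t)_+$ and $4\alpha\beta=|\alpha+\beta|^2-|\alpha-\beta|^2$, rescaling gives the product with $O(b)$ positive parts.

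For the second function, put $q=1+(\alpha-1)_+$ and iterate $w\leftarrow w(3-qw^2)/2$ from $w=2^{-b}$. The number $t=w\sqrt q$ stays in $(0,1]$. While $t\le1/2$, each iteration multiplies it by at least $11/8$. Afterwards, each iteration multiplies $1-t$ by $(1-t)(2+t)/2\le5/8$. So $O(b)$ iterations suffice.

Each operation amplifies errors by at most $2^{O(b)}$. It is therefore enough to compute each product in this iteration to $O(b^2)$ bits. □
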